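\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\K{\mathcal K}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{The $k^{-3/2}$ Law and the Global Convergence Curve of ADMM\\ for Isotropic TV Norm Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the error of ADMM for isotropic Total Variation (TV) norm compressed sensing from the first iteration on, with constants that do not depend on the grid. If $m$ of $N$ frequencies are observed at random and the step size is $1/\tau$, then $k$ iterations recover the jumps of the image that are larger than about $\tau N/(mk)$, and the error is essentially the $\ell^2$ norm of the remaining jumps. The upper bound holds for all images with a sparse or approximately sparse gradient, and a matching lower bound holds for phantoms with random signs. For random contrasts the error has exact order $k^{-3/2}$, an exponent that can also be read off published 3D MRI results. For images without small jumps the convergence is globally linear.
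\end{abstract}

\section{Introduction}

\subsection{The Isotropic TV Norm Compressed Sensing}

Consider real images on a periodic $d$-dimensional grid with $N$ pixels. Let $\hat u$ be the unitary discrete Fourier transform of $u$, and let $\K$ be the forward difference gradient. A \emph{field} $v$ assigns a vector $v_j\in\R^d$ to each pixel $j$. We write $|v_j|$ for its Euclidean length, $\|v\|^2=\sum_j|v_j|^2$, and $f(v)=\|v\|_{1,2}=\sum_j|v_j|$. TV norm compressed sensing (TVCS) \cite{CRT} recovers an image $u_*$ by solving
\begin{equation}\label{tvcs}
\min_u\ f(\K u)\quad\text{subject to}\quad \hat u(\ell)=\hat u_*(\ell),\quad \ell\in\Omega=\Omega_0\cup\{0\},
\end{equation}
where $\Omega_0$ is a set of $m$ frequencies. We put $v_*=\K u_*$ and call the nonzero numbers $|(v_*)_j|$ the \emph{jumps} of the image. The feasible gradients form the affine space $v_*+V$, where
\[
V=\{\K u:\ \hat u=0\text{ on }\Omega\}.
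\]
The sampling set is required to have a restricted isometry property at some sparsity level $r\ge1$.

\begin{assumption}\label{asmp}
Every real image $\phi$ satisfies
\[
\Big|\frac Nm\sum_{\ell\in\Omega_0}|\hat\phi(\ell)|^2-\|\phi\|^2\Big|\le\frac14\Big(\|\phi\|^2+\frac{\|\phi\|_1^2}{r}\Big).
\]
\end{assumption}

\begin{proposition}[A consequence of Theorem 1.1 in \cite{BDJR}]\label{prop-rip}
There is an absolute constant $C$ such that, if $m\ge Cr\log^2(2r)\log(2N)$ and $\Omega_0$ is a uniformly random set of $m$ frequencies, then Assumption \ref{asmp} holds with probability at least $1-N^{-10}$.
\end{proposition}

\subsection{ADMM for TV Norm Minimization}

Let $S_\tau(q)_j=\max\{0,1-\tau/|q_j|\}\,q_j$ be the shrinkage operator. The alternating direction method of multipliers (ADMM) for \eqref{tvcs}, with step size $\gamma=1/\tau$ and scaled multiplier $y_k$, is
\begin{equation}\label{admm}
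\begin{aligned}
u_{k+1}&=\argmin\{\|\K u-v_k+y_k\|:\ \hat u=\hat u_*\text{ on }\Omega\},\\
v_{k+1}&=S_\tau(\K u_{k+1}+y_k),\\
y_{k+1}&=y_k+\K u_{k+1}-v_{k+1}.
\end{aligned}
\end{equation}
We always start from $v_0=y_0=0$, so that $u_1$ is the usual zero-filled reconstruction. The same iterates are produced by Douglas--Rachford splitting (DRS), split Bregman and G-prox PDHG with matching parameters; see \cite{GJZ}. We measure the error in both primal variables:
\[
\eps_k=\|v_k-v_*\|+\|\K(u_{k+1}-u_*)\|.
\]

Gil Torres, Jacobs and Zhang \cite{GJZ} proved that \eqref{admm} is eventually linearly convergent, with a factor at most $\cos\theta_1+2\tau/v_{\min}$. Here $\theta_1$ is a principal angle and $v_{\min}$ is the smallest jump. Their result needs a sparse gradient, a small $\tau$ and an interior limit point, and it does not say when the linear regime starts. An image with many edges usually has some very small jumps. The iterations that one can afford may then all precede the linear regime.

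The computation on a $512^3$ MR image in \cite[Table 2]{GJZ} suggests that this earlier phase obeys a law of its own. The relative errors reported there after $20$, $80$ and $350$ iterations, multiplied by $k^{3/2}$, are $0.64$, $0.62$ and $0.62$. The purpose of this paper is to describe the whole convergence curve, and to show how the exponent $3/2$ arises.

\subsection{The Main Results: A Global Convergence Law of ADMM}

The results are stated in terms of the \emph{resolution} after $k$ iterations,
\[
t_k=\frac{\tau N}{mk}.
\]
In the first theorem, $w$ is any sparse approximation of $v_*$. If $v_*$ is itself sparse, one may take $w=v_*$. Then $\sigma=0$, and all $k\ge1$ are allowed.

\begin{theorem}\label{thm-main}
There are absolute constants $C,c>0$ with the following property. Let Assumption \ref{asmp} hold, let $u_*$ be any image, and let $w$ be any field whose support $S$ has at most $r/16$ pixels. Suppose that $\tau\ge4\max\{\|v_*\|,\|w\|\}/\sqrt r$, and put
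\[
\sigma=\|v_*-w\|+\sqrt{N/m}\,\dist(v_*-w,V),\qquad x_j=\frac{\min\{|w_j|,\tau\}}{t_k}.
\]
Then for every $k\ge1$ with $\sigma\le\sqrt r\,t_k$,
\begin{align}
\eps_k^2&\le C\sigma^2+C\sum_{j\in S}\max\{|w_j|,t_k\}^2\,e^{-c\sqrt{x_j}},\label{main1}\\
\eps_k&\le C\sigma+C\|w\|\exp\big(-c\min_{j\in S}x_j\big).\label{main2}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption \ref{asmp} hold, let $\tau\ge4\|v_*\|/\sqrt r$, and let $k\ge1$.
\begin{itemize}
\item[(a)] If $u_*$ has $s\le r/16$ jumps, then
\[
\eps_k\le C\|v_*\|\exp\Big(-c\,\frac{km}{N}\min\Big\{1,\frac{v_{\min}}\tau\Big\}\Big)
\quad\text{and}\quad
\eps_k\le C\big(\tau\sqrt s+\|v_*\|\big)\frac{N}{mk}.
\]
\item[(b)] Suppose in addition that all jumps are at most $\tau$, and that for some $M,\alpha>0$ and all $a>0$ at most $Ma^\alpha$ jumps lie in $(0,a]$. Then $\eps_k^2\le C_\alpha M\,t_k^{2+\alpha}$. For a random image it is enough to bound the expected number of such jumps, and the conclusion then holds for $\E\eps_k^2$.
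\item[(c)] For an arbitrary image, as long as $\sum_j\min\{1,|(v_*)_j|/t_k\}^2\le rm/(16N)$,
\[
\eps_k^2\le C\,\frac Nm\sum_j|(v_*)_j|^2\exp\Big(-c\sqrt{\min\{|(v_*)_j|,\tau\}/t_k}\Big).
\]
\end{itemize}
\end{corollary}

The natural exponent in (b) is $\alpha=1$. Take any partition of the grid with $s\le r/16$ edge pixels, and give its regions independent intensities that are uniform in $[0,1]$. At each edge pixel, one component of $v_*$ is the difference of two independent intensities. So the expected number of jumps in $(0,a]$ is at most $2sa$, and $\E\eps_k^2\le Cs\,t_k^3$ for $\tau\ge\sqrt d$.

The second theorem shows that these bounds describe the true behavior. We call
\[
u_*=\sum_{i=1}^n\beta_i\mathbf 1_{R_i}
\]
a \emph{phantom} if the edge sets $T_i=\operatorname{supp}\K\mathbf 1_{R_i}$ are nonempty and pairwise disjoint. The shapes $R_i$ are otherwise arbitrary, and they may be nested. Put $s_i=|T_i|$ and $s=\sum_is_i$.

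\begin{theorem}\label{thm-law}
Let Assumption \ref{asmp} hold. Consider a phantom with $16ds\le r$ and contrasts $|\beta_i|\le1$, and let $\tau\ge1$ and $t_k\le1$. The following statements hold with constants $C,c>0$ depending only on $d$.
\begin{itemize}
\item[(i)] If the $|\beta_i|$ are fixed and their signs are independent and uniform, then
\[
\frac1{64}\sum_{|\beta_i|\le t_k/(6\sqrt d)}s_i\beta_i^2\ \le\ \E\eps_k^2\ \le\ C\sum_{i}s_i\beta_i^2\,e^{-c\sqrt{|\beta_i|/t_k}} .
\]
\item[(ii)] If the $\beta_i$ are independent and uniform in $[-1,1]$, then
\begin{equation}\label{law}
c\,s\Big(\frac{\tau N}{mk}\Big)^3\ \le\ \E\eps_k^2\ \le\ C\,s\Big(\frac{\tau N}{mk}\Big)^3 .
\end{equation}
If the $s_i$ are equal, then $\eps_k^2$ itself obeys these bounds with probability at least $1-Ce^{-cnt_k}$.
\item[(iii)] If the $\beta_i$ are as in (ii), $m\le cN$ and $t_k\le c$, then the image iterates alone satisfy
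\[
\max_{k/2\le l\le k}\E\|\K(u_l-u_*)\|^2\ge c\,s\,t_k^3 .
\]
\end{itemize}
\end{theorem}

Thus \eqref{law} gives the exact order of the error in the iteration number, the step size, the sampling ratio and the edge length simultaneously. Taking all $|\beta_i|=t_k/(6\sqrt d)$ in (i) shows that the $1/k$ bound in Corollary \ref{cor}(a) is attained. It also shows that the time scale $\tau N/(mv_{\min})$ of the linear bound cannot be shortened.

\subsection{Related Work, Contributions and Outline}

The closest earlier results are \cite{GJZ} and its predecessor for basis pursuit by Demanet and Zhang \cite{DZ}. The latter bounds the eventual rate by a restricted isometry constant, and explicitly leaves the transient aside. Local linear convergence in more general settings is proved in \cite{LFP,ACL} and, under strict complementarity, in \cite{DLY}. Globally, the general theory gives $o(k^{-1/2})$ for the fixed point residual and $O(1/k)$ for averaged iterates \cite{DY}. Lai and Yin \cite{LY} proved global linear convergence of linearized Bregman, with a constant involving the smallest nonzero singular values of submatrices. Restarted methods turn recovery conditions into linear rates that do not depend on the jump sizes \cite{RBA,Col,ACN}. Theorem \ref{thm-law} shows that ADMM with a fixed step size has no such rate.

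The idea that Bregman-type methods recover a feature in a time inversely proportional to its size comes from inverse scale space flows \cite{BGOX,ORXYY}. For linear programs, Lu and Yang \cite{LuY} relate the length of the slow phase of PDHG to near-degeneracy.

Our contribution is a quantitative, two-sided form of this principle for the last iterate of unmodified ADMM on a non-polyhedral problem. To our knowledge, the law \eqref{law} and the global bounds of Theorem \ref{thm-main} are new. No assumption is made on the limit point, and no support identification is used. Our sampling condition is stronger than the one in \cite{GJZ} by a factor $\log^2(2r)$, but one sampling set serves all images.

The proof adapts several known devices. Lemma \ref{lem-eb} uses Robinson's convex combination argument \cite{Rob}. Lemma \ref{lem-D} treats small jumps in the manner of a weak Poincar\'e inequality \cite{RW}. The key step is Lemma \ref{lem-res}, which bounds the residual by $1/k$ times the distance to the fixed points, in place of the usual $1/\sqrt k$. It uses an energy with a cross term, as in hypocoercivity \cite{Vil}. The lower bound follows Assouad's sign-flipping method \cite{Tsy}.

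Section \ref{sec-pre} contains preliminaries. Section \ref{sec-up} proves Theorem \ref{thm-main} and Corollary \ref{cor}, and Section \ref{sec-low} proves Theorem \ref{thm-law}. Section \ref{sec-num} returns to the MRI data, and Section \ref{sec-end} concludes. Proposition \ref{prop-rip} is derived in the Appendix.

\section{Preliminaries}\label{sec-pre}

\subsection{Notation and Preliminaries}

Let $\kappa=\sqrt{N/m}\ge1$. Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. For a set $T$ of pixels, $\|h\|_T^2=\sum_{j\in T}|h_j|^2$. The constants $C,c$ may change from line to line.

Let $w$ have support $S$, and put $\nu_j=w_j/|w_j|$ for $j\in S$. Then $\partial f(w)$ is the set of fields $\eta$ with $\eta_j=\nu_j$ on $S$ and $|\eta_j|\le1$ elsewhere. Its support function is the directional derivative
\[
f'(w;h)=\sum_{j\in S}\<\nu_j,h_j\>+\sum_{j\notin S}|h_j|\ \le\ f(w+h)-f(w).
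\]
Expanding the square shows that, for $\nu,y\in\R^d$ with $|\nu|=1$ and $|y|\le\tau$,
\begin{equation}\label{ball}
\tau-\<y,\nu\>\ge\frac{|y-\tau\nu|^2}{2\tau}.
\end{equation}

\subsection{DRS on the Equivalent Problem}

Every field splits as $q=v+y$ with $v=S_\tau(q)$ and $y\in\tau\partial f(v)$. Define $H(q)=Pv+Qy$. The first line of \eqref{admm} says that $\K u_{k+1}=P(v_k-y_k)+Qv_*$. Hence $q_k=v_k+y_k$ satisfies $v_k=S_\tau(q_k)$ and
\begin{equation}\label{drs}
q_{k+1}=\K u_{k+1}+y_k=H(q_k)+Qv_*,\qquad q_0=0 .
\end{equation}
This is DRS for minimizing $f$ over $v_*+V$. For two fields $q=v+y$ and $q'=v'+y'$, orthogonality gives
\begin{equation}\label{firm}
\|H(q)-H(q')\|^2=\|q-q'\|^2-\|Q(v-v')\|^2-\|P(y-y')\|^2-2\<v-v',y-y'\>.
\end{equation}
The last inner product is nonnegative because $\partial f$ is monotone. In particular, $H$ is nonexpansive and $\|y-y'\|\le\|q-q'\|$.

The residual and its norm are
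\begin{equation}\label{res}
z_k=q_{k+1}-q_k=\K u_{k+1}-v_k=-Q(v_k-v_*)-Py_k,\qquad\rho_k=\|z_k\| .
\end{equation}
By \eqref{res}, and by \eqref{firm} applied to $q_{k+1}$ and $q_k$,
\begin{equation}\label{mono}
\|Py_k\|\le\rho_k\le\eps_k,\qquad\|P(y_{k+1}-y_k)\|^2\le\rho_k^2-\rho_{k+1}^2 .
\end{equation}
So $\rho_k$ is nonincreasing, and $\rho_0=\|Qv_*\|$. Applying $P$ and $Q$ to \eqref{drs} gives
\begin{equation}\label{incr}
P(v_{k+1}-v_k)=-Py_{k+1}=Pz_{k+1},\qquad Q(y_{k+1}-y_k)=Qz_{k+1}.
\end{equation}

\subsection{The Constraint of Partially Observed Fourier Frequencies}

Assumption \ref{asmp} enters only through the next lemma.

\begin{lemma}\label{lem-rip}
Under Assumption \ref{asmp}, every field $h$ satisfies
\begin{equation}\label{A1}
\|h\|\le2\kappa\|Qh\|+f(h)/\sqrt r .
\end{equation}
If $v$ is the gradient of an image and $w$ is a field supported on at most $r$ pixels, then
\begin{equation}\label{A2}
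\kappa\|Qv\|\le\sqrt3\,\|w\|+\sqrt2\,\kappa\|Q(v-w)\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $Ah$ collect the Fourier coefficients on $\Omega_0$ of the components $h^1,\dots,h^d$ of $h$. The triangle inequality in $\R^d$ gives $\sum_i\|h^i\|_1^2\le f(h)^2$. Summing Assumption \ref{asmp} over the components,
\begin{equation}\label{ripv}
\big|\kappa^2\|Ah\|^2-\|h\|^2\big|\le\tfrac14\big(\|h\|^2+f(h)^2/r\big).
\end{equation}
Since $\K$ is a Fourier multiplier, $A$ vanishes on $V$, so $\|Ah\|\le\|Qh\|$. This and \eqref{ripv} give \eqref{A1}.

Let $v=\K u$. Deleting the frequencies in $\Omega\cup(-\Omega)$ from $u$ leaves a real image whose gradient is in $V$. As $v$ is real and has mean zero, we get $\|Qv\|\le\sqrt2\|Av\|\le\sqrt2\|Aw\|+\sqrt2\|Q(v-w)\|$. Finally $f(w)^2\le r\|w\|^2$, so \eqref{ripv} gives $\kappa^2\|Aw\|^2\le\frac32\|w\|^2$.
\end{proof}

\section{The Main Result on a Global Error Bound}\label{sec-up}

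Dividing all images and fields by $\tau$, we may assume $\tau=1$. Fix $w$ and $k$ as in Theorem \ref{thm-main}, and put
\[
t=t_k=\kappa^2/k,\qquad\xi=\|Q(v_*-w)\|,\qquad e_i=v_i-w .
\]
Since $\kappa\xi\le\sigma$, the hypotheses give
\begin{equation}\label{hyp}
|S|\le r/16,\qquad\|w\|\le\sqrt r/4,\qquad\rho_0\le\sqrt r/4,\qquad k\xi\le\kappa\sqrt r .
\end{equation}
We compare the iterates with the problem whose exact solution is $w$. Its dual certificates form the set $Y=\partial f(w)\cap V^\perp$. Every point of $w+Y$ is a fixed point of $q\mapsto H(q)+Qw$, and this map differs from the one in \eqref{drs} by a constant of norm $\xi$. Define
\[
D_i=\dist(q_i,w+Y),\qquad G_i=f(w)-\<y_i,w\> .
\]
By \eqref{ball},
\begin{equation}\label{G}
G_i\ge\frac12\sum_{j\in S}|w_j|\,|(y_i)_j-\nu_j|^2\ge0 .
\end{equation}

\subsection{Dual Certificates and Error Bounds}

\begin{lemma}\label{lem-eb}
The set $Y$ is nonempty, and for $0\le i\le k$,
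\begin{align}
\|e_i\|&\le32\kappa\|Qe_i\|,\label{eb1}\\
D_i&\le\|e_i\|+20\kappa\|Py_i\|+21\kappa\|y_i-\nu\|_S .\label{eb2}
\end{align}
\end{lemma}

\begin{proof}
We have $f'(w;h)\ge f(h)-2\sqrt{|S|}\,\|h\|$. With \eqref{A1} and \eqref{hyp}, this gives
\begin{equation}\label{sharp}
f'(w;h)+2\kappa\sqrt r\,\|Qh\|\ge\tfrac12\sqrt r\,\|h\|\qquad\text{for all }h .
\end{equation}
The left side is the support function of the compact convex set $\partial f(w)+\{\zeta\in V^\perp:\|\zeta\|\le2\kappa\sqrt r\}$. This set therefore contains the ball of radius $\sqrt r/2$. Hence for every $g\in V$ with $\|g\|\le\sqrt r/2$ there is a field $\eta_g$ with
\[
\eta_g\in\partial f(w),\qquad P\eta_g=g,\qquad\|\eta_g\|\le\|g\|+2\kappa\sqrt r .
\]
In particular $\eta_0\in Y$. By nonexpansiveness and \eqref{hyp},
\[
\|y_i-\eta_0\|\le\|q_i-w-\eta_0\|\le\|w+\eta_0\|+i\xi\le4\kappa\sqrt r,
\qquad\text{so}\qquad\|y_i\|\le6\kappa\sqrt r .
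\]
Since $y_i\in\partial f(v_i)$ and $\|Py_i\|\le\rho_0\le\sqrt r/4$,
\[
f'(w;e_i)\le f(v_i)-f(w)\le\<y_i,e_i\>\le\|y_i\|\,\|Qe_i\|+\tfrac14\sqrt r\,\|e_i\| .
\]
Inserting this into \eqref{sharp} proves \eqref{eb1}.

Let $y'$ equal $\nu$ on $S$ and $y_i$ elsewhere. Then $y'\in\partial f(w)$, $\|y'\|\le7\kappa\sqrt r$, and
\[
\delta:=\|Py'\|\le\|Py_i\|+\|y_i-\nu\|_S .
\]
If $\delta=0$, put $y''=y'$. Otherwise put
\[
g=-\frac{\sqrt r}{2\delta}Py',\qquad\lambda=\frac{\delta}{\delta+\sqrt r/2},\qquad y''=(1-\lambda)y'+\lambda\eta_g .
\]
In both cases $y''\in\partial f(w)$ and $Py''=0$, so $y''\in Y$. Moreover $\|y''-y'\|\le(2\delta/\sqrt r)\cdot10\kappa\sqrt r=20\kappa\delta$. Now \eqref{eb2} follows from $D_i\le\|e_i\|+\|y_i-y'\|+\|y'-y''\|$.
\end{proof}

\subsection{The Distance to the Fixed Points of DRS}

Let $n(a)$ be the number of pixels $j\in S$ with $|w_j|<a$. The next lemma says that for every threshold $a$, the squared distance contracts at a rate of order $a/\kappa^2$ until it reaches a level set by the jumps below $a$.

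\begin{lemma}\label{lem-D}
For $0\le i<k$,
\begin{equation}\label{D1}
D_{i+1}\le(D_i^2-2G_i)^{1/2}+\xi .
\end{equation}
For $0<a\le1$ and $0\le i\le i+J\le k$,
\begin{equation}\label{D2}
D_{i+J}^2\le e^{-caJ/\kappa^2}D_i^2+C\kappa^2n(a)+C\kappa^4\xi^2/a^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w+\eta$ be the point of $w+Y$ nearest to $q_i$. Then
\[
\<e_i,y_i-\eta\>=\big(f(v_i)-\<v_i,\eta\>\big)+G_i\ge G_i .
\]
So \eqref{firm} gives
\begin{equation}\label{D3}
D_{i+1}\le(D_i^2-\Delta_i)^{1/2}+\xi,\qquad\Delta_i=\|Qe_i\|^2+\|Py_i\|^2+2G_i ,
\end{equation}
which implies \eqref{D1}.

By \eqref{G}, $\|y_i-\nu\|_S^2\le4n(a)+2G_i/a$. Lemma \ref{lem-eb} therefore gives $D_i^2\le C_1\kappa^2(\Delta_i/a+n(a))$ with an absolute constant $C_1\ge1$. Put $\mu=a/(C_1\kappa^2)\le1$ and $B=C_1\kappa^2n(a)$. Then $\Delta_i\ge\mu(D_i^2-B)$. By \eqref{D3} and Young's inequality,
\[
D_{i+1}^2\le\Big(1+\frac\mu2\Big)\big[(1-\mu)D_i^2+\mu B\big]+\Big(1+\frac2\mu\Big)\xi^2
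\le\Big(1-\frac\mu2\Big)D_i^2+\frac{3\mu}2B+\frac{3\xi^2}\mu .
\]
Iterating, $D_{i+J}^2\le e^{-\mu J/2}D_i^2+3B+6\xi^2/\mu^2$.
\end{proof}

\subsection{An Improved Estimate of the Residual}

Summing \eqref{D3} bounds $\rho_k$ only by a distance divided by $\sqrt k$. We gain a second factor $\sqrt k$ by showing that a modification of the gap $G_i$ decreases by a multiple of $\rho_i^2$ at each step, as a function value does under gradient descent.

\begin{lemma}\label{lem-res}
If $k\ge8$ and $J=\lfloor k/4\rfloor$, then
\[
\rho_k^2\le C\Big(\xi^2+\frac{D_J^2}{k^2}+e^{-c/t}\,\frac{f(w)+\kappa^2\rho_0^2}{k}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\rho_k\ge2\xi$. Then $\rho_i\ge2\xi$ for all $i\le k$. By \eqref{res},
\begin{equation}\label{Qe}
Qe_i=-Qz_i+Q(v_*-w).
\end{equation}
So \eqref{eb1} gives $\|e_i\|\le48\kappa\rho_i$ for $i\le k$.

Let $i<k$ and $\delta y=y_{i+1}-y_i$. Since $\<y_{i+1},v_{i+1}\>=f(v_{i+1})\ge\<y_i,v_{i+1}\>$, we have
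\[
G_{i+1}-G_i=-\<\delta y,w\>\le\<\delta y,e_{i+1}\> .
\]
By \eqref{incr} and \eqref{Qe}, it follows that
\[
G_{i+1}-G_i\le-\|Qz_{i+1}\|^2+\xi\rho_{i+1}+\<P\delta y,e_{i+1}\> .
\]
The other half of the residual comes from a cross term. By \eqref{incr},
\[
\<Py_{i+1},e_{i+1}\>-\<Py_i,e_i\>=\<Py_{i+1},v_{i+1}-v_i\>+\<P\delta y,e_i\>=-\|Pz_{i+1}\|^2+\<P\delta y,e_i\> .
\]
Put $W_i=G_i+\<Py_i,e_i\>$ and $b_i=\rho_i^2-\rho_{i+1}^2$. We add the last two displays and use $\|P\delta y\|\le\sqrt{b_i}$ from \eqref{mono}:
\[
W_{i+1}-W_i\le-\tfrac12\rho_{i+1}^2+96\kappa\rho_i\sqrt{b_i}\le-\tfrac14\rho_i^2+10^4\kappa^2b_i .
\]
Also $|\<Py_i,e_i\>|\le48\kappa\rho_i^2$. So the energy $\mathcal E_i=W_i+10^4\kappa^2\rho_i^2$ satisfies, with $C_2=10048$,
\begin{equation}\label{energy}
\mathcal E_{i+1}\le\mathcal E_i-\tfrac14\rho_i^2\quad(i<k),\qquad
0\le\mathcal E_i\le G_i+C_2\kappa^2\rho_i^2\quad(i\le k).
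\end{equation}

In particular $\mathcal E_i$ is nonincreasing, and $\mathcal E_{i+1}\le(1-\mu)\mathcal E_i+\mu G_i$ with $\mu=1/(4C_2\kappa^2)$. For $2J\le l<3J$, iterating from index $J$ gives
\[
\mathcal E_{3J}\le\mathcal E_l\le e^{-\mu J}\mathcal E_0+\sum_{i=J}^{l-1}\mu(1-\mu)^{l-1-i}G_i .
\]
We average over these $J$ values of $l$. The weights of each $G_i$ sum to at most $1$, so
\[
\mathcal E_{3J}\le e^{-\mu J}\mathcal E_0+\frac1J\sum_{i=J}^{3J-1}G_i .
\]
By \eqref{D1}, for $J\le i<3J$ we have $D_i\le D_J+2J\xi$ and $2G_i\le D_i^2-D_{i+1}^2+2\xi D_i+\xi^2$. Thus
\[
\sum_{i=J}^{3J-1}G_i\le C(D_J^2+k^2\xi^2).
\]
Finally, summing \eqref{energy} over $3J\le i<4J$ gives $J\rho_k^2\le4\mathcal E_{3J}$. Since $J\ge k/8$ and $\mathcal E_0=f(w)+10^4\kappa^2\rho_0^2$, the lemma follows.
\end{proof}

\subsection{The Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By \eqref{res} and \eqref{eb1},
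\begin{equation}\label{eps}
\eps_k\le2\|e_k\|+2\|v_*-w\|+\rho_k\le65(\sigma+\kappa\rho_k).
\end{equation}
So it suffices to bound $\kappa\rho_k$. By \eqref{A2},
\begin{equation}\label{crude}
\kappa\rho_k\le\kappa\rho_0\le2(\|w\|+\sigma).
\end{equation}
If $k<8\kappa^2$, then all $x_j\le1/t<8$, and \eqref{crude} proves both claims. Assume from now on that $k\ge8\kappa^2$, and let $J=\lfloor k/4\rfloor$. Since $v_0=y_0=0$, \eqref{eb2} gives
\[
D_0^2\le C\sum_{j\in S}(\kappa^2+|w_j|^2).
\]

We claim that, with $\omega_j=e^{-c\sqrt{x_j}}$,
\begin{equation}\label{DJ}
D_J^2\le Ck^2\xi^2+C\sum_{j\in S}(\kappa^2+|w_j|^2)\,\omega_j .
\end{equation}
Let $a_l=2^lt$ for $0\le l\le L$, where $a_L\le1<2a_L$. Split the first $J$ iterations into consecutive stages numbered $L,L-1,\dots,0$, of lengths $J_l\ge\lfloor2^{-l/2}J/4\rfloor$. This is possible because $\sum_{l\ge0}2^{-l/2}<4$. In stage $l$ we use \eqref{D2} with $a=a_l$. Its contraction factor $\pi_l=e^{-ca_lJ_l/\kappa^2}$ is at most $1$, and also at most $Ce^{-c2^{l/2}}$. With $\pi_{-1}=1$, we obtain
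\[
D_J^2\le\pi_LD_0^2+C\sum_{l=0}^L\pi_{l-1}\big(\kappa^2n(a_l)+4^{-l}k^2\xi^2\big).
\]
For every $j\in S$ we have $2^L>x_j/2$, so $\pi_L\le C\omega_j$. A pixel $j$ is counted in $n(a_l)$ only if $2^l>x_j$, and $\sum_{2^l>x_j}\pi_{l-1}\le C\omega_j$. This proves \eqref{DJ}.

Insert \eqref{DJ} and \eqref{crude} into Lemma \ref{lem-res}. Since $\kappa^2/k=t\le1$ and $\kappa\ge1$,
\[
\kappa^2\rho_k^2\le C\sigma^2+C\sum_{j\in S}(t^2+|w_j|^2)\,\omega_j+Ce^{-c/t}\sum_{j\in S}\big(t|w_j|+|w_j|^2\big).
\]
As $x_j\le1/t$, the last term is absorbed by the middle one after decreasing $c$ in $\omega_j$. This proves \eqref{main1}.

Let $x=\min_jx_j$. If $x<1$, then \eqref{main2} follows from \eqref{crude}. If $x\ge1$, we use \eqref{D2} once, with $a=xt\in[t,1]$, for which $n(a)=0$. This gives \eqref{DJ} with $\omega_j=e^{-cx}$. Now $t\le|w_j|$ on $S$, so the same computation proves \eqref{main2}.
\end{proof}

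\begin{proof}[Proof of Corollary \ref{cor}]
For (a) and (b) take $w=v_*$. The first bound in (a) is \eqref{main2}. Since $x^2e^{-c\sqrt x}$ is bounded, the $j$th term in \eqref{main1} is at most $Ct_k^2(1+|w_j|^2/\tau^2)$, which gives the second bound. For (b), group the jumps dyadically in \eqref{main1}:
\[
\eps_k^2\le C\sum_{l\ge0}4^lt_k^2\,e^{-c2^{l/2}}\,\#\{j:0<|w_j|\le2^lt_k\}.
\]
The right side is linear in the counts, so both statements follow. For (c), let $w$ be the restriction of $v_*$ to the pixels with $|(v_*)_j|\ge t_k$. Then $|S|\le r/16$ and $\sigma^2\le4\kappa^2\|v_*-w\|^2\le rt_k^2$, so \eqref{main1} applies and gives the claim.
\end{proof}

\subsection{Some Extensions}

\begin{enumerate}
\item Noisy measurements are covered by Theorem \ref{thm-main}. Let $u_*$ be a real image that fits the noisy data, and let $w$ be the gradient of the clean image.
\item The error remains controlled after $t_k$ has fallen below $\sigma/\sqrt r$. The bound $\|y_i\|\le\tau\sqrt N$ always holds, so the proof of \eqref{eb1} gives $\|e_i\|\le(8+4\sqrt{m/r})\kappa\|Qe_i\|$ for every $i$. Since $\rho_i$ is nonincreasing, the bounds on $\eps_k$ for an admissible $k$ hold at all later iterations up to a factor $C(1+\sqrt{m/r})$.
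\item In the setting of Corollary \ref{cor}(a), the auxiliary variable studied in \cite{GJZ} is globally linearly convergent as well. Indeed \eqref{D2} gives $D_k\le D_0\exp(-c\frac{km}N\min\{1,v_{\min}/\tau\})$, and nonexpansiveness gives $\|q_k-\lim_iq_i\|\le2D_k$. It does not matter whether the limit is an interior or a boundary fixed point.
\end{enumerate}

\section{Matching Lower Bounds}\label{sec-low}

We return to a general $\tau$. Constants may now depend on $d$.

\subsection{Reversing the Sign of Small Jumps}

A jump can be recovered only after the multiplier has aligned with it. However, the multiplier responds slowly to a small change in the data.

\begin{lemma}\label{lem-flip}
Let Assumption \ref{asmp} hold and let $t_k\le\tau$. Consider two images with gradients $v_*^\pm=v^0\pm h$. Suppose that $h$ has support $T$ with $1\le|T|\le r$, that $v^0=0$ on $T$, and that $|h_j|\le t_k/6$ for all $j$. Put $\nu^\pm_j=\pm h_j/|h_j|$ on $T$. Then the two runs of \eqref{admm} satisfy
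\begin{align}
\frac{f(h)^2}{|T|}&\le16\sum_\pm\big(\|v_k^\pm-v_*^\pm\|_T^2+\|Py_k^\pm\|_T^2\big),\label{flip1}\\
\frac{\tau f(h)}{\|h\|}&\le\sum_\pm\big(\|y_k^\pm-\tau\nu^\pm\|_T+\rho_k^\pm\big).\label{flip2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{drs} and nonexpansiveness, $\|y_k^+-y_k^-\|\le\|q_k^+-q_k^-\|\le2k\|Qh\|$. The field $h$ is a gradient, so \eqref{A2} with $v=w=h$ gives $\kappa^2\|Qh\|^2\le3\|h\|^2$. Hence
\[
\<y_k^+-y_k^-,Qh\>\le6\tau\|h\|^2/t_k\le\tau f(h).
\]
Therefore
\[
\sum_\pm\<\tau\nu^\pm-y_k^\pm,\pm h\>=2\tau f(h)-\<y_k^+-y_k^-,h\>\ge\tau f(h)-\|h\|\sum_\pm\|Py_k^\pm\|_T .
\]
The Cauchy--Schwarz inequality and \eqref{mono} give \eqref{flip2}.

In either run we have $\<(y_k)_j,(v_k)_j\>=\tau|(v_k)_j|$ and $|(y_k)_j|\le\tau$. So for $j\in T$,
\[
\<\tau\nu_j-(y_k)_j,(v_*)_j\>\le2\tau|(v_k-v_*)_j| .
\]
Since $\|h\|\le\tau\sqrt{|T|}$, we get $f(h)\le2\sqrt{|T|}\sum_\pm\big(\|v_k^\pm-v_*^\pm\|_T+\|Py_k^\pm\|_T\big)$. Squaring gives \eqref{flip1}.
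\end{proof}

\subsection{The Proof of the $k^{-3/2}$ Law}

\begin{proof}[Proof of Theorem \ref{thm-law}]
On $T_i$ we have $|\beta_i|\le|(v_*)_j|\le\sqrt d\,|\beta_i|$. In particular $\|v_*\|\le\sqrt{ds}\le\tau\sqrt r/4$.

(i) Let $w$ be the part of $v_*$ that comes from the shapes with $|\beta_i|>t_k$. Then $v_*-w$ is a gradient supported on at most $r$ pixels. So \eqref{A2} gives
\[
\sigma\le3\|v_*-w\|\le3\sqrt{ds}\,t_k\le\sqrt r\,t_k .
\]
Now \eqref{main1} yields the upper bound, for every choice of signs.

For the lower bound, fix $i$ with $0<|\beta_i|\le t_k/(6\sqrt d)$ and condition on the other signs. By \eqref{flip1} with $h=|\beta_i|\K\mathbf 1_{R_i}$,
\[
s_i\beta_i^2\le32\,\E\big(\|v_k-v_*\|_{T_i}^2+\|Py_k\|_{T_i}^2\big).
\]
We sum over $i$. The sets $T_i$ are disjoint, and $\|v_k-v_*\|^2+\|Py_k\|^2\le2\eps_k^2$ by \eqref{mono}. This proves (i).

(ii) Integrating (i) over the magnitudes gives \eqref{law}. Now let all $s_i=s/n$. We may assume $nt_k\ge1$. Put
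\[
t'=\frac{t_k}{12\sqrt d},\qquad I=\{i:\ t'\le|\beta_i|\le2t'\}.
\]
By Chernoff's inequality, outside an event of probability $Ce^{-cnt_k}$, we have $|I|\ge nt'/2$ and $\#\{i:|\beta_i|\le2^lt_k\}\le2^{l+1}nt_k$ for all $l\ge0$. The upper bound in (i), which holds for all signs, then gives $\eps_k^2\le Cst_k^3$.

Condition on such magnitudes and on the signs outside $I$. Suppose that two sign patterns on $I$ differ in at least $|I|/4$ places. Lemma \ref{lem-flip} applies to them, with $|T|\ge st'/8$ and $f(h)\ge t'|T|$. By \eqref{flip1}, one of them has $\eps_k^2\ge st'^3/512$. So all patterns with a smaller error lie in one Hamming ball of radius $|I|/4$. By Hoeffding's inequality, this ball has probability at most $e^{-|I|/8}$.

(iii) Let $T=\bigcup_{i\in I}T_i$, so that $\E|T|=st'$, and let $\nu_j=(v_*)_j/|(v_*)_j|$ on $T$. Write $[X]=(\E X^2)^{1/2}$ for a random variable $X$. Let $h$ be the restriction of $v_*$ to $T$. If $T\ne\emptyset$, then $f(h)/\|h\|\ge\sqrt{|T|}/(2\sqrt d)$. Reversing all signs in $I$ preserves $T$ and the law of the image. So \eqref{flip2}, \eqref{mono} and \eqref{law} give
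\begin{equation}\label{low1}
\frac{\tau\sqrt{st'}}{4\sqrt d}\le\big[\|y_k-\tau\nu\|_T\big]+C\sqrt s\,t_k^{3/2}.
\end{equation}

By \eqref{drs}, at each pixel of $T$,
\[
(v_l-v_*)+(y_l-\tau\nu)=(y_{l-1}-\tau\nu)+\K(u_l-u_*).
\]
At such a pixel, \eqref{ball} gives
\[
2\<v_l-v_*,y_l-\tau\nu\>\ge2\<v_*,\tau\nu-y_l\>\ge(t'/\tau)\,|y_l-\tau\nu|^2 .
\]
Hence, with $\lambda=(1+t'/\tau)^{-1/2}\le e^{-t'/(4\tau)}$,
\[
\|y_l-\tau\nu\|_T\le\lambda\big(\|y_{l-1}-\tau\nu\|_T+\|\K(u_l-u_*)\|\big).
\]
We iterate this over the last $\lceil k/2\rceil$ steps. Since $t'k/\tau=\kappa^2/(12\sqrt d)$ and $\sum_{i\ge1}\lambda^i\le4\tau/t'$,
\begin{equation}\label{low2}
\big[\|y_k-\tau\nu\|_T\big]\le2\tau\sqrt{st'}\,e^{-\kappa^2/(96\sqrt d)}+\frac{4\tau}{t'}\max_{k/2\le l\le k}\big[\|\K(u_l-u_*)\|\big].
\end{equation}
Recall that $\tau\ge1$. If $m/N=\kappa^{-2}$ and $t_k$ are small enough, then the last term of \eqref{low1} and the first term on the right of \eqref{low2} are each at most a quarter of the left side of \eqref{low1}. So the maximum in \eqref{low2} is at least $ct'\sqrt{st'}$, which proves (iii).
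\end{proof}

\section{Comparison with Published Numerical Tests}\label{sec-num}

We have run no new experiments. The first two rows below are taken from \cite[Table 2]{GJZ}, which concerns an MR image of size $512^3$ with $30\%$ of the frequencies observed. The errors are relative to the numerical solution after $5000$ iterations. The third row is computed from the first two.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Iteration $k$&1&10&20&80&350\\\hline
Relative error&$6.2\times10^{-1}$&$2.9\times10^{-2}$&$7.2\times10^{-3}$&$8.7\times10^{-4}$&$9.5\times10^{-5}$\\\hline
$k^{3/2}\times$ error&0.62&0.92&0.64&0.62&0.62\\\hline
\end{tabular}
\end{center}

The average contraction factors over the last three intervals are $0.870$, $0.965$ and $0.992$, so no single linear rate fits these data. The exponents fitted on the last two intervals are $1.52$ and $1.50$, in agreement with \eqref{law}.

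This agreement is evidence for the mechanism, and is not a consequence of our theorems. We do not know whether this image meets their sparsity hypothesis. Also, the table measures the error of the image, while $\eps_k$ measures the error of its gradient. The Poincar\'e inequality transfers our upper bounds to the image with the same dependence on $k$, but with a constant that depends on the grid.

\section{Concluding Remarks}\label{sec-end}

In the compressed sensing regime, the convergence curve of ADMM for isotropic TV minimization is governed by the distribution of the small jumps of the image. A gap at zero gives global linear convergence, at a rate that is independent of the grid for a fixed sampling ratio. Random contrasts give $k^{-3/2}$, and the worst case is $k^{-1}$. We have not optimized the constants, and we have not treated $\tau<4\|v_*\|/\sqrt r$. The main remaining question is whether the $k^{-3/2}$ law also governs convergence to the minimizer when there are too few measurements to recover the image.

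\appendix
\section{Proof of Proposition \ref{prop-rip}}

We use the following case of \cite[Theorem 1.1]{BDJR}. There are absolute constants $\delta_0,c_0,c_1>0$ with this property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ whose entries have modulus at most $1$. Let $\mathcal T\subset\{\phi:\|\phi\|_1\le\sqrt r\}$, let $0<\delta<\delta_0$, and let $m\ge c_0\delta^{-2}r\log(eN)\log^2(r/\delta)$. Then, with probability at least $1-2e^{-\delta^2m/r}$,
\[
Z:=\sup_{\phi\in\mathcal T}\Big|\frac1m\sum_{i=1}^m|\<\phi,X_i\>|^2-\E|\<\phi,X\>|^2\Big|\le c_1\delta\Big(1+\sup_{\phi\in\mathcal T}\E|\<\phi,X\>|^2\Big).
\]

Let $X$ be a uniformly random character of the grid, so that $\E|\<\phi,X\>|^2=\|\phi\|^2$. Take $\mathcal T=\{\phi:\|\phi\|\le1,\ \|\phi\|_1\le\sqrt r\}$, and fix $\delta$ with $2c_1\delta\le1/8$. We always have $Z\le r$, so
\[
\E(Z-1/8)_+\le2re^{-\delta^2m/r}.
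\]
The quantity $(Z-1/8)_+$ is a continuous convex function of $\sum_iX_iX_i^*$. By Hoeffding's comparison theorem (\cite[Theorem 4]{Hoe}; see \cite{GN} for matrix-valued sums), the expectation of such a function does not increase when the sample is drawn without replacement. Hence, for a uniformly random $\Omega_0$, Markov's inequality gives
\[
\mathbb P(Z>1/4)\le16re^{-\delta^2m/r}\le N^{-10},
\]
provided that $C$ is large enough. If $Z\le1/4$, we obtain Assumption \ref{asmp} by applying this bound to $\phi/\max\{\|\phi\|,\|\phi\|_1/\sqrt r\}$. \qed

\end{document}
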